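# Worst-Case Critical Weights for Local Minima of a Quasi-Hebbian Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local minima of a quadratic functional of $N$ binary variables near a pattern of its quasi-Hebbian expansion, without assuming that the patterns are independent. For an arbitrary matrix, let $d\ge0$ be the weight of the pattern divided by the root mean square matrix element. As $N\to\infty$, the worst-case overlap of the pattern with the nearest local minimum is $(12d^2-4)^{1/3}-1$ if $d^2\ge 5/12$, and zero otherwise. We then take one pattern of weight $\tau$ and about $\alpha N$ patterns of unit weight, with mean square overlaps no larger than for random patterns. The worst-case critical weight is $(2+o(1))\sqrt{\min(\alpha,\alpha^2)N/\ln N}$, whereas for independent patterns it is bounded. Below this value, and down to a large constant, we construct patterns for which every local minimum is almost orthogonal to the heavy pattern. Bounding any fixed number $p\ge2$ of spectral moments by their random values gives a critical weight of order $(N/\ln N)^{1/p}$.

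## 1 Introduction

We consider the energy of a configuration $\mathbf S\in\{\pm1\}^N$, $N\ge3$:

$$E(\mathbf S)=-\frac1{N^2}\sum_{i,j=1}^N J_{ij}S_iS_j. \tag{1}$$

The connection matrix $\mathbf J$ is symmetric with zero diagonal. A configuration is a *local minimum* if no single flip lowers its energy, that is, if $S_i(\mathbf{JS})_i\ge0$ for all $i$.

For the Hebb matrix of $M=\alpha N$ independent random patterns, Amit, Gutfreund and Sompolinsky [1] predicted local minima near the patterns up to $\alpha\approx0.138$. Their existence for small $\alpha$ was proved in [2], [3], and extended to Markov-correlated patterns in [4].

Karandashev, Kryzhanovsky and Litinskii [5], [6] carried the calculation of [1] over to quasi-Hebbian matrices

$$J_{ij}=\sum_{\mu=1}^M r_\mu\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad \boldsymbol\xi^\mu\in\{\pm1\}^N. \tag{2}$$

Their aim was to reach arbitrary connection matrices through the expansion in uncorrelated configurations given in [7]. They solved their equation for the weights

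$$r_1=\tau,\qquad r_2=\dots=r_M=1. \tag{3}$$

It predicts a local minimum correlated with $\boldsymbol\xi^1$ once $\tau$ exceeds a critical value that does not depend on $N$. For $\alpha\ge8/\pi$ this value is $1+\sqrt{\pi\alpha/2}$. The predicted overlap tends to 1 as $\tau$ grows.

That calculation treats the patterns as independent, which is more than being uncorrelated. We determine how much of its conclusion survives without independence.

In Section 2 we find the exact worst-case relation between weight and overlap for an arbitrary matrix. In Section 3 we return to the weights (3) and find the sharp critical weight for uncorrelated patterns. In both cases a bound valid for all instances is matched by an example in which all local minima are controlled. Section 4 compares the results with earlier estimates.

## 2 Principal Equation for an Arbitrary Matrix

Fix a pattern $\boldsymbol\xi$ and a matrix $\mathbf J\ne0$. After the substitution $S_i\to\xi_iS_i$ we may assume that $\boldsymbol\xi=\mathbf 1=(1,\dots,1)$. The overlap of $\mathbf S$ with the pattern is $m=\mathbf 1\cdot\mathbf S/N$.

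Following Newman [2], we say that there is a *barrier at radius $k$* if all configurations at Hamming distance $k$ from the pattern have energy greater than $E(\mathbf 1)$. Every single-flip descent from the pattern then ends in a local minimum at distance less than $k$.

In this section $\langle\mathbf A,\mathbf B\rangle$ is the average of $A_{ij}B_{ij}$ over pairs $i<j$, and $|\mathbf A|$ is the corresponding norm. Let $\mathbf F$ have all off-diagonal elements equal to 1. The weight of the pattern is $r=\langle\mathbf J,\mathbf F\rangle$, the unique value for which the remainder $\mathbf J-r\mathbf F$ is uncorrelated with $\mathbf F$. Put

$$d=r/|\mathbf J|.$$

Up to the factor $N/(N-1)$ this is $-E(\mathbf 1)/|\mathbf J|$, the *depth* in the normalization of [5, Section 3.4].

**Theorem 1.** *Let $1\le n\le N/2$ and*

$$D_n=1-\frac{2n(N-n)}{N(N-1)}-\frac{2n(n^2-1)}{3N^2(N-1)}.$$

*(a) If $d>\sqrt{D_n}$, there is a barrier at some radius $k\le n$.*

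*(b) For every $0\le d<\sqrt{D_n}$ there is a matrix for which the pattern has depth $d$ and the energy has exactly two local minima. They lie at distances $n$ and $N-n$ from the pattern.*

If $1-2n/N\to m$, then $D_n\to\frac13+\frac1{12}(1+m)^3$. Hence, as $N\to\infty$, the worst-case overlap with the nearest local minimum satisfies

$$(1+m)^3=12d^2-4\qquad\text{for } d\ge d_c=\sqrt{5/12}\approx0.645, \tag{4}$$

and it is zero for $0\le d\le d_c$.

*Proof.* For $\theta\ge0$ define

$$\lambda_i=\theta+1+\frac{n+1-2i}{N}\quad(i\le n),\qquad \lambda_i=0\quad(i>n),$$

and let $J^\theta_{ij}=1-|\lambda_i-\lambda_j|$ for $i\ne j$. The $\lambda_i$ are nonincreasing and sum to $n(1+\theta)$. Therefore, for $i\le n$,

$$\sum_{j>i}J^\theta_{ij}-\sum_{j<i}J^\theta_{ij}=N+1-2i-\sum_j(\lambda_i-\lambda_j)=-(N-n)\theta. \tag{5}$$

(a) Take $\theta=0$. For a set $A$ of sites, let $\mathbf C_A$ have element 1 when exactly one of $i,j$ lies in $A$, and 0 otherwise. With $w_k=\lambda_k-\lambda_{k+1}>0$ we have

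$$\mathbf J^0=\mathbf F-\mathbf Q^0,\qquad \mathbf Q^0=\sum_{k=1}^n w_k\mathbf C_{\{1,\dots,k\}}.$$

Summing (5) over $i\le k$ gives $\langle\mathbf J^0,\mathbf C_{\{1,\dots,k\}}\rangle=0$. Thus $\mathbf J^0$ is orthogonal to $\mathbf Q^0$, and

$$|\mathbf J^0|^2=\langle\mathbf J^0,\mathbf F\rangle=1-\binom N2^{-1}\sum_{i\le n}\lambda_i(N+1-2i)=D_n. \tag{6}$$

Here we used that the numbers $n+1-2i$ have sum 0 and sum of squares $n(n^2-1)/3$.

Suppose that $\mathbf J$ has no barrier at any radius $k\le n$. Then for each such $k$ there is a set $A_k$ of size $k$ with $\langle\mathbf J,\mathbf C_{A_k}\rangle\le0$. These sets need not be nested. Put $\mathbf Q=\sum_k w_k\mathbf C_{A_k}$, so that $\langle\mathbf J,\mathbf Q\rangle\le0$ and $\langle\mathbf F,\mathbf Q\rangle=\langle\mathbf F,\mathbf Q^0\rangle$.

Let $k\le l\le N/2$ and $x=|A_k\cap A_l|$. The number of pairs separated by both sets is

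$$x(N-k-l+x)+(k-x)(l-x).$$

This is convex in $x\in[0,k]$, with end values $kl\le k(N-l)$. It is therefore largest for nested sets. Consequently $|\mathbf Q|\le|\mathbf Q^0|$ and $|\mathbf F-\mathbf Q|\le|\mathbf J^0|$. By (6),

$$r\le\langle\mathbf J,\mathbf F-\mathbf Q\rangle\le|\mathbf J|\sqrt{D_n},$$

which proves (a).

(b) Let $\theta>0$, let $\mathbf S$ be a local minimum for $\mathbf J^\theta$, and put $\mathbf h=\mathbf J^\theta\mathbf S$. Whenever $S_i=1$ and $S_j=-1$, we must have $h_i\ge h_j$.

For $i,j>n$ we have $h_i-h_j=S_j-S_i$. So all spins with index above $n$ are equal, and by symmetry we take them to be $+1$. If $S_i=1$ and $S_{i+1}=-1$ for some $i<n$, then

$$h_{i+1}-h_i=2+\frac2N\Big(\sum_{j>i}S_j-\sum_{j\le i}S_j\Big)\ge2+\frac2N(N-2n)>0,$$

which is impossible. Hence the negative spins form an initial segment $\{1,\dots,k\}$ with $0\le k\le n$. If $k<n$, then $h_{k+1}<0$ by (5), although $S_{k+1}=1$. So $k=n$.

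Only this configuration and its negative remain. Both are local minima, because a ground state exists.

Finally, the depth is continuous in $\theta$. It equals $\sqrt{D_n}$ at $\theta=0$ by (6), and it is negative for large $\theta$. So it takes every value in $[0,\sqrt{D_n})$ at some $\theta>0$. ∎

## 3 The Case of One Differing Weight

Now take the weights (3), with $M=\lfloor\alpha N\rfloor$ and $\alpha>0$ fixed. Put $K=M-1$ and $q_{\mu\nu}=\boldsymbol\xi^\mu\cdot\boldsymbol\xi^\nu/N$. We call the patterns *uncorrelated* if

$$\frac1K\sum_{\mu\ge2}q_{1\mu}^2\le\frac1N,\qquad \frac1{K(K-1)}\sum_{\substack{\mu,\nu\ge2\\ \mu\ne\nu}}q_{\mu\nu}^2\le\frac1N. \tag{7}$$

This formalization is ours. For independent random patterns both left-hand sides have expectation exactly $1/N$. Also, (7) bounds the mean square matrix element by $\tau^2+K$, essentially the value used in [5]. Define

$$a=\min(\alpha,\alpha^2),\qquad \tau_c=2\sqrt{\frac{aN}{\ln N}}. \tag{8}$$

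**Theorem 2.**

*(a) Let $t>1$ and $\beta>(1+t^{-2})/2$. For large $N$, any uncorrelated patterns and any $\tau\ge t\tau_c$, there is a barrier around $\boldsymbol\xi^1$ at a radius at most $N^\beta$.*

*(b) For each $\varepsilon\in(0,1)$ there is $\tau_0=\tau_0(\alpha,\varepsilon)$ with the following property. Whenever $\tau_0\le\tau\le(1-\varepsilon)\tau_c$, there are uncorrelated patterns for which every local minimum has overlap $|m|<\varepsilon$ with $\boldsymbol\xi^1$.*

*(c) Let $t>1$, $\beta<(1+t^{-2})/2$ and $\tau=t\tau_c$. For large $N$ there are uncorrelated patterns with no local minimum within distance $N^\beta$ of $\boldsymbol\xi^1$.*

*The patterns in (b) and (c) also satisfy $\max_{\mu\ne\nu}|q_{\mu\nu}|=O(\sqrt{\ln N/N})$, as random patterns do.*

As before, $\boldsymbol\xi^1=\mathbf 1$. Let $\mathbf X$ be the $N\times K$ matrix with columns $\boldsymbol\xi^2,\dots,\boldsymbol\xi^M$, and let $\boldsymbol\Gamma=\mathbf{XX}^T/N$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1_A$ for the indicator vector of $A$. Condition (7) reads

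$$\mathbf 1^T\boldsymbol\Gamma\mathbf 1\le K,\qquad \|\boldsymbol\Gamma\|_F^2\le K+K(K-1)/N. \tag{9}$$

### 3.1 Weights above the critical value

We prove (a). We may assume $\beta<1$.

Suppose that flipping a set $A$ of $k$ spins in $\mathbf 1$ does not raise the energy, and put $b=\mathbf 1_A^T\boldsymbol\Gamma\mathbf 1_A$. Expanding the energy gives $b\ge\tau k(1-k/N)+\mathbf 1_A^T\boldsymbol\Gamma\mathbf 1$. Since $\boldsymbol\Gamma$ is positive semidefinite, the Cauchy–Schwarz inequality and (9) give

$$b+\sqrt{bK}\ge\tau k(1-k/N). \tag{10}$$

Assume that there is no barrier in the range $N\ln N/\tau_c\le k\le N^\beta$, and choose such a set $A_k$ for each $k$ in this range. Here $\tau k\ge N\ln N$, so (10) gives $b\ge(1-o(1))\tau k$ uniformly in $k$. Summing over the range, define

$$\mathbf Q=\sum_k k^{-2}\mathbf 1_{A_k}\mathbf 1_{A_k}^T,\qquad L=\sum_k\frac1k=\Big(\beta-\frac12+o(1)\Big)\ln N.$$

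Since $|A_k\cap A_l|\le\min(k,l)$, we obtain

$$\operatorname{tr}\boldsymbol\Gamma\mathbf Q\ge(1-o(1))\tau L,\qquad \operatorname{tr}\mathbf Q=L,\qquad \|\mathbf Q\|_F^2\le\sum_{k,l}\frac1{\max(k,l)^2}\le2L. \tag{11}$$

Let $K_0=\min(N,K)$, and let $\boldsymbol\Pi_0$ be an orthogonal projection of rank $K_0$ whose range contains that of $\boldsymbol\Gamma$. As $\operatorname{tr}\boldsymbol\Gamma=K$, (9) gives

$$\Big\|\boldsymbol\Gamma-\frac K{K_0}\boldsymbol\Pi_0\Big\|_F^2=\|\boldsymbol\Gamma\|_F^2-\frac{K^2}{K_0}\le(a+o(1))N.$$

Hence

$$\operatorname{tr}\boldsymbol\Gamma\mathbf Q\le\frac K{K_0}L+\sqrt{(2a+o(1))NL}.$$

The ratio $K/K_0$ is bounded, so comparison with (11) yields $\tau^2L\le(2a+o(1))N$. By (8) this means $t^2(2\beta-1)\le1+o(1)$, contrary to the choice of $\beta$. ∎

### 3.2 Patterns with a prescribed matrix

To prove (b) and (c), we first show that a suitable matrix of low rank can be hidden in uncorrelated patterns.

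In Sections 3.2 and 3.3 we have $\tau=O(\sqrt{N/\ln N})$, and $o(\cdot)$ refers to $\tau\to\infty$. This forces $N\to\infty$. Implied constants depend only on the fixed parameters.

**Lemma.** *Let $\mathbf B=\sum_s\mathbf f_s\mathbf f_s^T$ be a sum of $O(\ln N)$ terms, with $\mathbf f_s\in\mathbb R^N$. Suppose that*

1. *$\|\mathbf B\|=O(1)$, and $\sum_s|f_s(i)|=O(\max(i,N/\tau)^{-1/2})$ for all $i$;*
2. *$\tau\,\mathbf 1^T\mathbf B\mathbf 1\le\alpha N/2$;*
3. *$\tau^2\|\mathbf B\|_F^2\le a'N$ for a fixed $a'<a$.*

*Then for large $\tau$ there are uncorrelated patterns with $\boldsymbol\xi^1=\mathbf 1$, with all mutual overlaps $O(\sqrt{\ln N/N})$, and with*

$$\Big\|\frac{\mathbf J}{\tau N}-\frac{\mathbf 1\mathbf 1^T}N-\mathbf B\Big\|=o(\tau^{-1/2}). \tag{12}$$

The proof uses three known facts.

* A Hadamard matrix of order $q+1$ exists for every prime $q\equiv3\pmod 4$ [8]. By the prime number theorem for progressions, there is therefore one of order $N'\ge\max(N,K)$ with $N'=(1+o(1))\max(N,K)$.
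* A sum of independent centered variables bounded in modulus by $a_i$ exceeds $y$ in modulus with probability at most $2\exp(-y^2/(2\sum a_i^2))$. The same holds, with $a_i=1$, for sampling without replacement from a centered population in $[-1,1]$ [9].
* A matrix $\mathbf A$ with independent centered entries satisfies, with an absolute constant $C$ [10],

$$\mathbb E\|\mathbf A\|\le C\Big[\max_i\Big(\sum_j\mathbb EA_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EA_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EA_{ij}^4\Big)^{1/4}\Big].$$

*Proof.* **A real matrix.** Form an $N\times K$ matrix $\mathbf H$ from $N$ random distinct rows and the first $K$ columns of the Hadamard matrix. Multiply each row and each column by an independent random sign.

Choose orthonormal vectors $\mathbf e_s\in\mathbb R^K$ with coordinates at most $\sqrt{2/K}$ in modulus, for example from the discrete cosine basis. Let $\boldsymbol\Pi$ project onto their span, and put $\mathbf P=\mathbf 1\mathbf 1^T/N$. Define

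$$\mathbf G=\sqrt{\tau N}\sum_s\mathbf f_s\mathbf e_s^T,\qquad \mathbf Z=(\mathbf I-\mathbf P)\mathbf H(\mathbf I-\boldsymbol\Pi).$$

Then

$$\mathbf{GG}^T=\tau N\mathbf B,\quad \mathbf{ZG}^T=0,\quad \mathbf Z^T\mathbf 1=0,\quad \|\mathbf Z\|^2\le N',\quad \|\mathbf Z\|_F^2\le NK. \tag{13}$$

We denote columns by superscripts. By condition 1, the entries of $\mathbf G$ are $O(\tau/\sqrt N)=o(1)$, and $\|\mathbf G^\mu\|^2=O(\tau\ln N)=O(\sqrt{N\ln N})$.

By [9] and a union bound, we can fix $\mathbf H$ so that all coordinates of all $\mathbf{He}_s$ are $O(\sqrt{\ln N})$ and, for $\mu\ne\nu$,

$$\mathbf H^\mu\cdot\mathbf 1,\quad \mathbf H^\mu\cdot\mathbf G^\nu,\quad \mathbf H^\mu\cdot\mathbf H^\nu\ =\ O(\sqrt{N\ln N}). \tag{14}$$

The matrix $\mathbf H-\mathbf Z=\mathbf{PH}+(\mathbf I-\mathbf P)\mathbf H\boldsymbol\Pi$ then has entries $O(N^{-1/2}\ln^{3/2}N)$. Its columns have norm $O(\sqrt{\ln N})$, because those of $\boldsymbol\Pi$ have norm $O(\sqrt{\ln N/N})$.

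**Rounding.** Put

$$\zeta=\max|H_{i\mu}-Z_{i\mu}|+\max|G_{i\mu}|=o(1),\qquad \mathbf Y=(1-\zeta)\mathbf Z+\mathbf G.$$

Then $1-2\zeta\le|Y_{i\mu}|\le1$. Let $X_{i\mu}$ be independent signs with means $Y_{i\mu}$. Their variances are at most $4\zeta$ and their fourth central moments are at most $16\zeta$. By [10], $\mathbb E\|\mathbf X-\mathbf Y\|=O(\zeta^{1/4}\sqrt N)$. So, with probability tending to 1,

$$\mathbf X=\mathbf Z+\mathbf G+\mathbf W,\qquad \|\mathbf W\|=o(\sqrt N). \tag{15}$$

The column estimates and (14) give $\mathbf Y^\mu\cdot\mathbf Y^\nu=O(\sqrt{N\ln N})$ for $\mu\neq\nu$. Condition 2 and the Cauchy–Schwarz inequality give the same bound for

$$\mathbf 1\cdot\mathbf Y^\mu=\sqrt{\tau N}\sum_s(\mathbf 1\cdot\mathbf f_s)\,e_s(\mu).$$

By [9] these bounds pass to $\mathbf X$ with probability tending to 1. Fix an $\mathbf X$ satisfying them and (15).

**Verification.** We have $\mathbf J=\tau\mathbf 1\mathbf 1^T+\mathbf{XX}^T-(\tau+K)\mathbf I$. By (13),

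$$\mathbf{XX}^T-\tau N\mathbf B=(\mathbf Z+\mathbf W)(\mathbf Z+\mathbf W)^T+\mathbf{WG}^T+\mathbf{GW}^T.$$

Since $\|\mathbf G\|=O(\sqrt{\tau N})$, this has norm $O(N)+o(N\sqrt\tau)$. That proves (12).

Next, $\|\mathbf X^T\mathbf 1\|\le\|\mathbf G^T\mathbf 1\|+o(N)\le(\sqrt{\alpha/2}+o(1))N$, which gives the first inequality in (9).

Finally, $\mathbf{XX}^T$ differs from $\mathbf{ZZ}^T+\mathbf{GG}^T$ in Frobenius norm by at most

$$\|\mathbf W\|\,(2\|\mathbf Z+\mathbf G\|_F+\|\mathbf W\|_F)=o(N^{3/2}).$$

Moreover $\|\mathbf{ZZ}^T\|_F^2\le N'NK$ and $\operatorname{tr}(\mathbf{ZZ}^T\mathbf{GG}^T)\le N'\|\mathbf G\|_F^2=o(N^3)$. Hence

$$\|\boldsymbol\Gamma\|_F^2\le\frac{N'K}N+\tau^2\|\mathbf B\|_F^2+o(N)\le\big(\max(\alpha,\alpha^2)+a'+o(1)\big)N.$$

Since $\max(\alpha,\alpha^2)+a'<\alpha+\alpha^2$, the second inequality in (9) follows. ∎

### 3.3 Weights below the critical value

We prove (b) by choosing $\mathbf B$ to force an avalanche. A small seed of spins must point against the pattern. It forces a growing chain of sets to do the same, and the last of these starts a front that sweeps through almost all the remaining spins.

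**The sets.** Fix $\gamma\in(1,2)$ with $\gamma^4(1-\varepsilon)^2<1$, and put $w=\lceil8/\varepsilon\rceil$. Let $n$ be a large constant, to be fixed in Step 1, with $\delta=w/n\le\varepsilon/16$. Define

$$k_0=\Big\lfloor\frac{\alpha N}{4\tau}\Big\rfloor,\qquad k_s=\lfloor\gamma^sk_0\rfloor,\qquad U_s=\{1,\dots,k_s\}.$$

Let $\ell$ be the largest index with $k_\ell\le\delta N$. Then $\ell=O(\ln\tau)$ and $k_\ell\ge\delta N/3$.

Outside $U_\ell$ choose disjoint blocks $V_1,\dots,V_n$, indexed cyclically, each of size $v=\lfloor(1-\varepsilon/8)N/n\rfloor$. Let $V$ be their union, and let $I_j=V_j\cup\dots\cup V_{j+w-1}$. The remaining sites form a set $R$ with $|R|\ge\varepsilon N/16$. Put $U_*=U_\ell\cup I_1$, so that $|U_*|\le4k_\ell$.

**The matrix.** For $A$ disjoint from $R$, define

$$\boldsymbol\phi_A=\mathbf 1_A-\frac{|A|}{|R|}\mathbf 1_R,\qquad \boldsymbol\chi=\mathbf 1_{U_0}-\frac{2k_0}{|R|}\mathbf 1_R,\qquad \boldsymbol\psi_j=\mathbf 1_{I_j}-\frac wn\mathbf 1_V.$$

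Define $c_1,\dots,c_\ell>0$ by $c_s+\dots+c_\ell=\gamma^2/(2k_s)$, and put

$$\mathbf B=\frac2{k_0}\boldsymbol\chi\boldsymbol\chi^T+\sum_{s=1}^{\ell}c_s\boldsymbol\phi_{U_s}\boldsymbol\phi_{U_s}^T+\frac3{k_\ell}\boldsymbol\phi_{U_*}\boldsymbol\phi_{U_*}^T+\frac2{w^2v}\sum_{j=1}^n\boldsymbol\psi_j\boldsymbol\psi_j^T. \tag{16}$$

**The hypotheses of the Lemma.** The second term of (16) equals $\mathbf T\mathbf B_0\mathbf T^T$, where

$$\mathbf B_0=\sum_{s=1}^\ell c_s\mathbf 1_{U_s}\mathbf 1_{U_s}^T,\qquad \mathbf T=\mathbf I-\frac{\mathbf 1_R\mathbf 1^T}{|R|},\qquad \|\mathbf T\|=O(1).$$

The entries of $\mathbf B_0$ vanish outside $U_\ell\times U_\ell$ and lie between 0 and $\gamma^2/(2\max(i,j,k_0))$. The matrix $(1/\max(i,j))$ has norm at most 4 [11, Theorem 341]. Therefore

$$\|\mathbf B_0\|\le2\gamma^2,\qquad \|\mathbf B_0\|_F^2\le\frac{\gamma^4}4\Big(1+2\ln\frac{k_\ell}{k_0}\Big).$$

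The difference $\mathbf B-\mathbf B_0$ has bounded rank and bounded norm. So $\|\mathbf B\|=O(1)$ and

$$\|\mathbf B\|_F^2\le\Big(\frac{\gamma^4}2+o(1)\Big)\ln\frac{k_\ell}{k_0}. \tag{17}$$

Since $\ln(k_\ell/k_0)=\ln\tau+O(1)\le(\frac12+o(1))\ln N$, we get

$$\tau^2\|\mathbf B\|_F^2\le\big(\gamma^4(1-\varepsilon)^2+o(1)\big)aN.$$

This is condition 3. Among the vectors in (16), only $\boldsymbol\chi$ has a nonzero coordinate sum, so $\mathbf 1^T\mathbf B\mathbf 1=2k_0$. This gives condition 2.

For the rest of condition 1, use $\sqrt{c_s}=O(k_s^{-1/2})$ and sum geometric series. The resulting bound is $O(\max(i,k_0)^{-1/2})$ on $U_\ell$ and $O(N^{-1/2})$ elsewhere.

**The local minima.** Take the patterns given by the Lemma. Suppose that $\mathbf S$ is a local minimum with $m\ge\varepsilon$; the case $m\le-\varepsilon$ follows by reversing all spins. Write $\bar S_A$ for the mean spin on $A$, and put

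$$\mathbf u=m\mathbf 1+\mathbf{BS},\qquad \kappa=\tfrac12\min(\gamma-1,\varepsilon/4).$$

By (12), $\|\mathbf{JS}/(\tau N)-\mathbf u\|^2=o(N/\tau)$. Since $S_i(\mathbf{JS})_i\ge0$ at every site, the total number of sites with $S_iu_i\le-\kappa$ is $o(k_0)$. Call these sites *exceptional*. At any other site with $|u_i|\ge\kappa$, the spin has the sign of $u_i$.

*Step 1: the set $R$.* We have $|\boldsymbol\chi\cdot\mathbf S|\le3k_0$ and $|\boldsymbol\phi_A\cdot\mathbf S|\le2|A|$. For $i\in R$ this gives

$$|(\mathbf{BS})_i|\le\frac{12k_0+2\sum_sc_sk_s^2+96k_\ell}{|R|}\le\frac{C_\gamma k_\ell}{|R|}\le\frac{16C_\gamma\delta}\varepsilon,$$

where $C_\gamma$ depends only on $\gamma$. Fix $n$ so large that the right-hand side is at most $\varepsilon/2$. Then $u_i\ge\varepsilon/2$ on $R$, and hence $1-\bar S_R=o(1/\tau)$.

If $A$ is disjoint from $R$ and contains $n_A$ negative spins, then

$$\boldsymbol\phi_A\cdot\mathbf S=-2n_A+|A|(1-\bar S_R). \tag{18}$$

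At a site outside $R$, the terms $|A|(1-\bar S_R)$ contribute $O(\ell)\cdot o(1/\tau)=o(1)$ to $u_i$ in total. The terms $-2n_A$ contribute nonpositively.

*Step 2: the seed.* We have $\boldsymbol\chi\cdot\mathbf S\le k_0-2k_0\bar S_R=-(1-o(1))k_0$. Thus $u_i\le1-2+o(1)$ on $U_0$, and all nonexceptional spins of $U_0$ are negative.

*Step 3: the chain.* Suppose that all nonexceptional spins of $U_{s-1}$ are negative, where $1\le s\le\ell$. For $i\in U_s\setminus U_{s-1}$, (18) gives

$$u_i\le1-2\big(k_{s-1}-o(k_0)\big)\frac{\gamma^2}{2k_s}+o(1)=1-\gamma+o(1)<-\kappa.$$

The errors are uniform in $s$ and do not accumulate, because the exceptional set is the same at every step. By induction, all nonexceptional spins of $U_\ell$ are negative.

*Step 4: the front.* We have $\sum_j\boldsymbol\psi_j\boldsymbol\psi_j^T=\sum_j\mathbf 1_{I_j}\mathbf 1_{I_j}^T-(w^2/n)\mathbf 1_V\mathbf 1_V^T$. So on $V_j$ the last term of (16) contributes

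$$2\sum_{|l|<w}\frac{w-|l|}{w^2}\bar S_{V_{j+l}}-2\bar S_V \tag{19}$$

to $u_i$. This is at most 4. On $I_1$ the third term of (16) contributes at most $-6+o(1)$, by Step 3. Hence $u_i\le-1+o(1)$ there, and $V_1,\dots,V_w$ have mean spin $-1+o(1)$.

Suppose that the same holds for $V_1,\dots,V_{j-1}$, where $w<j\le n$. In (19), the terms with indices $l$ and $-l$ then add up to at most $o(1)$ for each $l\neq0$. Also $|m-\bar S_V|\le\varepsilon/4+o(1)$. On $V_j$ we obtain

$$u_i\le m+\frac2w-2m+\frac\varepsilon2+o(1)\le-\frac\varepsilon4+o(1)<-\kappa.$$

By induction $\bar S_V=-1+o(1)$. This contradicts $m\ge\varepsilon$ and proves (b).

**Proof of (c).** We may assume $\beta>1/2$. Choose $\gamma\in(1,2)$ with $\gamma^4t^2(2\beta-1)<1$, and let $\ell$ be the first index with $k_\ell\ge2N^\beta$. Let $R$ be the complement of $U_\ell$, and keep only the first two terms of (16).

Now $k_0=N^{1/2+o(1)}$, so (17) gives $\tau^2\|\mathbf B\|_F^2\le(\gamma^4t^2(2\beta-1)+o(1))aN$, and the Lemma applies. Since $k_\ell/|R|\to0$, Steps 1–3 hold with $\varepsilon=1/2$. They show that a local minimum with $m\ge1/2$ has at least $k_\ell-o(k_0)>N^\beta$ negative spins. A local minimum with $m<1/2$ has more than $N/4$. ∎

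### 3.4 Correlations of higher order

One might hope to restore a bounded critical weight by also controlling the cyclic products of overlaps,

$$\operatorname{tr}\boldsymbol\Gamma^j=\sum_{\mu_1,\dots,\mu_j\ge2}q_{\mu_1\mu_2}q_{\mu_2\mu_3}\cdots q_{\mu_j\mu_1}.$$

Call the patterns *uncorrelated to order $p$* if (7) holds and, for $2\le j\le p$, this sum is at most its expectation for independent random patterns. That expectation is $(z_j+o(1))N$, where $z_j$ is the Marchenko–Pastur moment [12]:

$$z_j=\sum_{i=1}^j\frac1j\binom ji\binom j{i-1}\alpha^i\ \ge\ \alpha+\alpha^j.$$

**Theorem 3.** *Fix $\alpha>0$, an integer $p\ge2$ and $\varepsilon\in(0,1)$. There are constants $c,C,\tau_0>0$ such that, for large $N$:*

*(a) if $\tau\ge C(N/\ln N)^{1/p}$, any patterns uncorrelated to order $p$ give a barrier around $\boldsymbol\xi^1$ at a radius at most $N/\ln N$;*

*(b) if $\tau_0\le\tau\le c(N/\ln N)^{1/p}$, there are patterns uncorrelated to order $p$ for which every local minimum has $|m|<\varepsilon$.*

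*Proof.* (a) Suppose that there is no such barrier. Repeat the derivation of (11) over the range $N^{1-1/p}\ln^2N\le k\le N/\ln N$, for which $L=(1/p+o(1))\ln N$. Hölder's inequality for Schatten norms gives

$$(1-o(1))\tau L\le(\operatorname{tr}\boldsymbol\Gamma^p)^{1/p}(\operatorname{tr}\mathbf Q)^{1-2/p}\|\mathbf Q\|_F^{2/p}.$$

Hence $\tau^pL\le(2z_p+o(1))N$, which is false if $C^p>2pz_p$.

(b) For small $c$ we have $\tau\le(1-\varepsilon)\tau_c$, so we may use the patterns of Theorem 2(b). The matrix $\mathbf B$ has bounded norm and rank $O(\ln N)$. Thus, for $2\le j\le p$,

$$\operatorname{tr}(\mathbf{GG}^T/N)^j\le C_1c^pN,\qquad \operatorname{tr}(\mathbf{ZZ}^T/N)^j\le(N'/N)^{j-1}K,$$

where $C_1$ does not depend on $c$. The triangle inequality for the Schatten $2j$-norm, applied to (15), gives

$$\Big(\frac{\operatorname{tr}\boldsymbol\Gamma^j}N\Big)^{1/(2j)}\le\max(\alpha,\alpha^j)^{1/(2j)}+(C_1c^p)^{1/(2j)}+o(1).$$

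For small $c$ the right-hand side stays below $z_j^{1/(2j)}$ by a fixed margin. ∎

## 4 Discussion and Conclusions

Two conclusions follow for the program of [5].

First, the weight of a pattern locates a local minimum of an arbitrary matrix only when the pattern carries more than $5/12$ of the mean square matrix element. For independent patterns at a fixed load, a share of order $1/N$ is enough.

Second, unit weights and small overlaps reduce the required share only to order $1/\ln N$. The weights and the load therefore do not determine the overlap, even for uncorrelated patterns, and bounds on finitely many spectral moments do not restore a bounded critical weight. As a function of $\tau/\tau_c$, the limiting worst-case overlap jumps from 0 to 1 at every load. This includes the loads $\alpha\ge8/\pi$, at which the jump disappears in [5].

A bound on the operator norm does restore a bounded critical weight. If $\tau\ge4\|\boldsymbol\Gamma\|$, then (10) gives a barrier at every radius $k$ with $16\|\boldsymbol\Gamma\|K/\tau^2<k\le N/2$. Independent patterns have $\|\boldsymbol\Gamma\|=O(1)$ with high probability, and our examples do not contradict the predictions of [5] for them. We make no claim about $\tau<\tau_0$ or about minima near the patterns of unit weight.

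The only earlier guarantees known to us under the present hypotheses are the standard Cauchy–Schwarz estimates. Applied to a single cut, they give $m^2\ge2d^2-1$ as $N\to\infty$. This says nothing at $d^2=1/2$, where (4) gives the exact value $m=2^{1/3}-1$. Applied to the crosstalk under (7), they make $\boldsymbol\xi^1$ stable for $\tau>(1+o(1))\alpha\sqrt N$. By allowing a vanishing fraction of errors, Theorem 2 gains a factor of order $\sqrt{\ln N}$, and it shows that no further gain is possible.

Several ingredients are borrowed. Barriers on Hamming spheres come from [2], and the relation between depth and retrieval was studied statistically in [13]. The subtraction of $\boldsymbol\Pi_0$ in Section 3.1 is the computation behind Welch's bound [14]. The kernel $1/\max(i,j)$ is that of the classical Hardy–Hilbert inequalities [11].
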